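\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1.15in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\top}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\Pos}{pos}
\DeclareMathOperator{\Neg}{neg}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Implicit regularization through sign patterns --\\
A short proof of the sharp bounds for diagonal linear networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

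\begin{document}
\maketitle

\begin{abstract}
Wind, Antun and Hansen proved that the gradient flow of a diagonal linear network of depth $p$, initialized at scale $\alpha$, ends near one particular minimizer of the basis pursuit problem. The error is $\mathcal{O}(\alpha^p)$ for $p>2$ and a matrix-dependent power of $\alpha$ for $p=2$. The constants are independent of the labels, but cannot be made independent of the matrix. We give a short, self-contained proof of the whole theorem. When the two halves of the network are kept separate, the error vector lies in one of finitely many cones on which the sum of the coordinates is strictly positive. One use of Jensen's inequality then yields the rates for all depths, whether or not the minimizer is unique. Universal constants are impossible because the limit of the flow is continuous in the data and the minimizer is not.
\end{abstract}

\setcounter{tocdepth}{2}
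\tableofcontents

\section{Introduction}

A neural network with more parameters than training examples can usually fit its data in many ways, and the training method decides which fit is returned. This preference is known as \emph{implicit regularization}. Diagonal linear networks are among the few models for which it can be described exactly: from a small initialization, gradient flow finds a fit whose $\ell^1$-norm is almost minimal \cite{CMR,Gunasekar,Woodworth}.

Wind, Antun \& Hansen \cite{WAH} strengthened this statement considerably. They identified the $\ell^1$-minimizer that is approached, bounded the distance to it, and connected the constants in the bound to \emph{generalized hardness of approximation} (GHA). The purpose of this paper is to show that their main theorem follows from three short lemmas.

\subsection{The gradient flow of diagonal linear networks}

As in \cite{WAH}, we fix integers $1\le m<N$ and take the training data from the open set
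\[
\Omega=\{(A,y)\in\R^{m\times N}\times\R^m:\ \rank(A)=m,\ y\neq0\}.
\]
Let $p\ge2$ be a real number, called the depth. For positive weights $\theta=(\theta_+,\theta_-)\in\R^{N}\times\R^N$, with powers taken entrywise, the loss and its gradient flow are
\begin{equation}\label{eq:flow}
L(\theta)=\tfrac12\norm{A(\theta_+^p-\theta_-^p)-y}_2^2,\qquad
\dot\theta(t)=-\nabla L(\theta(t)),\qquad \theta(0)=\alpha\one .
\end{equation}
Here $\alpha>0$, and $\one$ is the all-ones vector. We write $\psi_\alpha(t)=\theta_+^p(t)-\theta_-^p(t)$ for the regression vector at time $t$, and $\psi_\alpha(\infty)$ for its limit.

\subsection{Basis pursuit and generalized hardness of approximation}

The vector $\psi_\alpha(\infty)$ is to be compared with the solutions of the basis pursuit problem
\begin{equation}\label{eq:BP}
R=R(A,y)=\min\{\norm{x}_1:\ Ax=y\},
\end{equation}
whose set of minimizers we denote by $\cU(A,y)$. Bastounis, Hansen \& Vla\v{c}i\'c \cite{BHV} showed that there are classes of inputs on which an element of $\cU(A,y)$ can be computed up to a certain accuracy and no further, even when the entries of $(A,y)$ can be read to any finite precision. Such a threshold is an instance of GHA. Only the impossibility half of this phenomenon matters here, and we prove the case we need in Section~\ref{s:sharp}.

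\section{Main results}

Put $H(x)=-\sum_i|x_i|\ln|x_i|$, with $0\ln0=0$, and $\norm{x}_{2/p}=(\sum_i|x_i|^{2/p})^{p/2}$. The minimizer singled out in \cite{WAH} is
\[
\cW_p(A,y)=
\begin{cases}
\argmax_{x\in\cU(A,y)}H(x), & p=2,\\
\argmax_{x\in\cU(A,y)}\norm{x}_{2/p}, & p>2.
\end{cases}
\]
Lemmas~\ref{l:LP} and~\ref{l:flow} below show that $\cW_p(A,y)$ and $\psi_\alpha(\infty)$ are well defined.

\subsection{The theorem of Wind, Antun and Hansen}

\begin{theorem}[{\cite[Thm.~2.1]{WAH}}]\label{t:main}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Let $A\in\R^{m\times N}$ have rank $m$, and let $p\in[2,\infty)$. There are $C_1,C_2>0$, depending only on $A$ and $p$, such that
\begin{equation}\label{eq:main}
\norm{\psi_\alpha(\infty)-\cW_p(A,y)}_2\le C_1\norm{y}_2\left(\frac{\alpha^p}{\norm{y}_2}\right)^{C_2}
\end{equation}
for all $y\ne0$ and all $\alpha>0$. For $p>2$ one can take $C_2=1$.
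\item Suppose that, for some $p\ge2$ and $C_1,C_2>0$, the bound \eqref{eq:main} held for all $(A,y)\in\Omega$ and all $\alpha>0$. Then for every $\epsilon>0$ there would be an algorithm $\Gamma_\epsilon$ with
\begin{equation}\label{eq:alg}
\inf_{x\in\cU(A,y)}\norm{\Gamma_\epsilon(A,y)-x}_2\le\epsilon\qquad\text{for all }(A,y)\in\Omega.
\end{equation}
For small $\epsilon$ there is no such algorithm, and no such $p,C_1,C_2$ exist.
\end{enumerate}
\end{theorem}

The notion of algorithm is that of \cite{WAH}, recalled in Section~\ref{s:model}. We obtain part (i) in the following more explicit form.

\begin{theorem}\label{t:explicit}
Let $A\in\R^{m\times N}$ have rank $m$. The number $\rho\in[0,1)$ defined in \eqref{eq:rho} depends only on the nullspace of $A$, and for all $y\neq0$ and $\alpha>0$,
\[
\norm{\psi_\alpha(\infty)-\cW_p(A,y)}_1\le
\begin{cases}
4N\,R(A,y)^{\rho}\,\alpha^{2(1-\rho)}, & p=2,\\[2pt]
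4N\,(1-\rho)^{-p/(p-2)}\,\alpha^p, & p>2.
\end{cases}
\]
\end{theorem}

Our proof simplifies the original one in three respects.

\begin{enumerate}[label=(\Roman*),leftmargin=2.5em]
\item \emph{The limit is compared directly with the selected minimizer.}

The proof in \cite{WAH} passes through an intermediate minimizer and bounds two distances. Each bound needs KKT multipliers, a case analysis for vanishing coordinates, and the Stewart--Todd theorem on scaled projections \cite{Stewart,Todd}. The intermediate point is needed there because $\psi_\alpha(\infty)$ and $\cW_p(A,y)$ minimize different functions on $\R^N$. In $\R^{2N}$ a single function governs both, and the comparison reduces to the monotonicity of its derivative (Lemma~\ref{l:sign}).

\item \emph{Convergence of the flow comes from one differential inequality.}

We bound the length of the trajectory. This gives global existence, convergence and continuity of the limit in the data together, with no stability estimate for a constrained minimization problem.

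\item \emph{Sharpness comes from continuity.}

Part (ii) needs no discretization of the flow and no computability analysis of gradient descent.
\end{enumerate}

\begin{remark}[The role of $\rho$]\label{r:rho}
For $A=[\,1\ \ \tau\,]$ with $0<\tau<1$ we have $\rho=\tau$. On this family the exponent $2(1-\rho)$ in Theorem~\ref{t:explicit} is exact, and the factor $(1-\rho)^{-p/(p-2)}$ has the correct order as $\tau\to1$. This is checked in Appendix~\ref{s:app}, which is not used in the proofs.
\end{remark}

\subsection{Related works}

\begin{itemize}[leftmargin=10pt]
\item[] \textbf{\emph{Diagonal linear networks:}}
The fact that a nonlinear function of the weights stays in the row space of the data matrix, \eqref{eq:invariant} below, goes back to Gunasekar et al.\ \cite{Gunasekar} and Woodworth et al.\ \cite{Woodworth}. Convergence of the flow was proved by Chou, Maly \& Rauhut \cite{CMR}, and with an exponential rate in \cite{WAH}. We derive it by the classical arguments of \L{}ojasiewicz \cite{Loj} and Polyak \cite{Polyak}. Our potential $\Phi$ is the function $G_p$ of \cite{WAH}, applied to $2N$ non-negative coordinates. For the whole trajectory in the limit $\alpha\to0$, see Pesme \& Flammarion \cite{PF} and Zhao et al.\ \cite{Zhao}.

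\item[] \textbf{\emph{Sharp rates for fixed data:}}
The closest work after \cite{WAH} is that of Matt \& St\"oger \cite{MS}. Starting from the variational description of the limit, they prove matching upper and lower rates in terms of nullspace constants of the pair $(A,y)$. For fixed $y$ their results are more precise than ours, and an exponent of the form $1-\rho$ already appears there. Their main theorems assume a unique minimizer, with the non-unique case treated separately in an appendix. They also involve the smallest non-zero entry of the minimizer, which must be large compared with $\alpha^p$ when $p\ge3$. Theorem~\ref{t:main} instead asks for one bound valid for all $y$ and $\alpha$.

\item[] \textbf{\emph{Penalized linear programs:}}
For $p=2$, the limit of $\theta^2(t)$ solves a linear program with an entropic penalty. The asymptotic rate for such penalties is due to Cominetti \& San Mart\'in \cite{CSM}. Weed \cite{Weed} gave a short non-asymptotic bound on the distance to the optimal face of a bounded polytope. It depends on the gap between optimal and suboptimal vertices, which is not bounded below as $y$ varies.

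\item[] \textbf{\emph{Sign patterns:}}
Moving one optimizer towards another along a sign-compatible kernel vector is a standard device in proximity theorems for separable convex optimization; see Hochbaum \& Shanthikumar \cite{HS}. Extracting a constant of the matrix from finitely many sign patterns is likewise familiar from the theory around Hoffman's bound \cite{Hoffman} and scaled projections \cite{Stewart}; see the survey \cite{ENV}. We borrow these two ideas, but use none of the theorems.
\end{itemize}

\section{Proofs of Theorem \ref{t:main} part (i) \& Theorem \ref{t:explicit}}

\subsection{Preliminaries}

\subsubsection{Notation}

Scalar functions act on vectors entrywise, and $\odot$ is the entrywise product. The positive and negative parts of a vector are $\Pos(x)=\max\{x,0\}$ and $\Neg(x)=\max\{-x,0\}$. The two halves of $u\in\R^{2N}$ are written $u=(u_+,u_-)$. Finally, $\sigma_{\min}(A)>0$ is the $m$th singular value of $A$.

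\subsubsection{Setup}

Fix $(A,y)\in\Omega$, $p\ge2$ and $\alpha>0$. Let $B=[\,A\ \ {-A}\,]$, so that $L(\theta)=\frac12\norm{B\theta^p-y}_2^2$. For $s>0$ define
\[
\varphi(s)=
\begin{cases}
\ln(s/\alpha^2), & p=2,\\
1-(\alpha^p/s)^{1-2/p}, & p>2.
\end{cases}
\]
This function is strictly increasing and vanishes at $\alpha^p$. It tends to $-\infty$ at $0$, but is integrable there. Hence
\begin{equation}\label{eq:Phi}
\Phi(u):=\sum_{i=1}^{2N}\int_0^{u_i}\varphi(s)\,ds=
\begin{cases}
-(1+\ln\alpha^2)\norm{u}_1-H(u), & p=2,\\[2pt]
\norm{u}_1-\frac p2\alpha^{p-2}\norm{u}_{2/p}^{2/p}, & p>2,
\end{cases}
\end{equation}
is continuous and strictly convex on $\R^{2N}_{\ge0}$. We write \eqref{eq:BP} as a linear program in the usual way, by setting
\[
P=\{u\in\R^{2N}_{\ge0}:\ Bu=y\},\qquad F=\{u\in P:\ \one\cdot u=R\}.
\]

\begin{lemma}[The selected minimizer]\label{l:LP}
Every $u\in P$ satisfies $\one\cdot u\ge R$. The point $x^*=\cW_p(A,y)$ exists and is unique, and $w=(\Pos(x^*),\Neg(x^*))$ minimizes $\Phi$ on $F$.
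\end{lemma}

\begin{proof}
If $u\in P$, then $x=u_+-u_-$ solves $Ax=y$, so $\one\cdot u\ge\norm{x}_1\ge R$. The first inequality is an equality exactly when $u=(\Pos(x),\Neg(x))$. Thus $x\mapsto(\Pos(x),\Neg(x))$ is a bijection from $\cU(A,y)$ onto $F$, and it preserves $H$ and $\norm{\cdot}_{2/p}$. Since $\norm{u}_1=R$ on $F$, formula \eqref{eq:Phi} shows that the maximizers defining $\cW_p(A,y)$ correspond to the minimizers of $\Phi$ on $F$. There is exactly one of these, because $F$ is non-empty, compact and convex.
\end{proof}

\subsection{The limit of the gradient flow}

\begin{lemma}[The limit]\label{l:flow}
The flow \eqref{eq:flow} exists for all $t\ge0$, and $\theta^p(t)$ converges to a vector $z$ with
\begin{equation}\label{eq:z}
z\in\R^{2N}_{>0},\qquad Bz=y,\qquad \varphi(z)\in\range(B\T).
\end{equation}
For fixed $p$ and $\alpha$, the vector $\psi_\alpha(\infty)=z_+-z_-$ depends continuously on $(A,y)\in\Omega$.
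\end{lemma}

\begin{proof}
Let $[0,T)$ be the maximal interval of existence in the open orthant $\R^{2N}_{>0}$, where $L$ is smooth. With $r=y-B\theta^p$, the flow reads $\dot\theta=p\,\theta^{p-1}\odot B\T r$. The derivative of $s\mapsto\varphi(s^p)$ is a constant multiple of $s^{1-p}$, so $\frac{d}{dt}\varphi(\theta^p)$ is a constant multiple of $B\T r$. As $\varphi(\theta^p(0))=0$, we get
\begin{equation}\label{eq:invariant}
\varphi(\theta^p(t))\in\range(B\T),\qquad\text{and in particular}\qquad \varphi(\theta_+^p(t))=-\varphi(\theta_-^p(t)).
\end{equation}
Hence $\max\{\theta_{+,i},\theta_{-,i}\}\ge\alpha$ for each $i$, and therefore
\[
\norm{\dot\theta}_2\ge p\alpha^{p-1}\norm{A\T r}_2\ge\mu\norm{r}_2,\qquad\text{where }\mu=p\alpha^{p-1}\sigma_{\min}(A).
\]
The residual never vanishes, since $r(0)=y\neq0$ and points with $r=0$ are equilibria. From $\frac{d}{dt}\frac12\norm{r}_2^2=-\norm{\dot\theta}_2^2$ we thus obtain
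\[
\frac{d}{dt}\norm{r}_2\le-\mu\norm{\dot\theta}_2\le-\mu^2\norm{r}_2 ,
\]
and integration gives
\begin{equation}\label{eq:length}
\mu\int_t^T\norm{\dot\theta(s)}_2\,ds\le\norm{r(t)}_2\le\norm{y}_2\,e^{-\mu^2t}.
\end{equation}
So $\theta$ is bounded, and the entries of $\varphi(\theta^p)$ are bounded above. By \eqref{eq:invariant} they are also bounded below, which confines $\theta$ to a compact subset of the open orthant. It follows that $T=\infty$. By \eqref{eq:length}, $\theta(t)$ converges and $r(t)\to0$, and \eqref{eq:z} follows by passing to the limit in \eqref{eq:invariant}.

For each finite $t$, the solution $\theta(t)$ of a smooth differential equation is continuous in the parameters $(A,y)$. By \eqref{eq:length}, the convergence as $t\to\infty$ is locally uniform on $\Omega$, so the limit is continuous too.
\end{proof}

\subsection{The sign pattern of the error}

For $d\in\R^{2N}$, consider the kernel vectors whose signs are compatible with those of $d$:
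\[
K(d)=\{g\in\R^{2N}:\ Bg=0,\ \text{and for each $i$ either $g_i=0$ or $g_id_i>0$}\}.
\]
This is a closed cone. It depends only on the signs of the entries of $d$, so there are finitely many such cones. Call $K(d)$ \emph{ascending} if $\one\cdot g>0$ for every non-zero $g\in K(d)$. For example, $K(\one)$ is ascending and contains $\one$. Define
\begin{equation}\label{eq:rho}
\rho=\max\left\{\frac{\norm{\Neg(g)}_1}{\norm{\Pos(g)}_1}:\ g\neq0\text{ lies in an ascending cone}\right\}.
\end{equation}
The unit vectors in the ascending cones form a compact set, on which the ratio is continuous and smaller than $1$. Hence the maximum is attained and $\rho<1$. The definition involves only the nullspace of $B$, which is determined by that of $A$. In particular, $\rho$ does not depend on $y$, $\alpha$ or $p$.

The next lemma is the heart of the proof.

\begin{lemma}[The error lies in an ascending cone]\label{l:sign}
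Let $w$ and $z$ be as in Lemmas~\ref{l:LP} and~\ref{l:flow}. Then $K(z-w)$ is ascending.
\end{lemma}

\begin{proof}
Let $g\in K(z-w)$ be non-zero. After multiplying $g$ by a small positive number, we may assume that $w_i+g_i$ lies between $w_i$ and $z_i$ for every $i$. Then $w+g\in P$. Since $\varphi$ is strictly increasing,
\[
\Phi(w+g)-\Phi(w)=\sum_{i}\int_{w_i}^{w_i+g_i}\varphi(s)\,ds<\sum_i g_i\,\varphi(z_i)=0.
\]
Indeed, inside the interval of integration we have $s<z_i$ if $g_i>0$, and $s>z_i$ if $g_i<0$. The last equality holds because $Bg=0$ and $\varphi(z)\in\range(B\T)$. As $w$ minimizes $\Phi$ on $F$, the point $w+g$ lies in $P\setminus F$. Thus $\one\cdot(w+g)>R=\one\cdot w$.
\end{proof}

\subsection{Bounding the distance to the selected minimizer}

\begin{proof}[Proof of Theorem~\ref{t:explicit}]
Write $x=\psi_\alpha(\infty)$, $x^*=\cW_p(A,y)$ and $d=z-w$, and put $a=\norm{\Pos(d)}_1$. We have $a>0$, since $z$ is positive and $w$ has a zero entry. As $d\in K(d)$, Lemma~\ref{l:sign} gives $\norm{\Neg(d)}_1\le\rho a$. In particular,
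\begin{equation}\label{eq:2a}
\norm{x-x^*}_1=\norm{d_+-d_-}_1\le\norm{d}_1\le2a.
\end{equation}
Let $M=\max\{R,\alpha^p\}$, so that $\varphi(M)\ge0$. If $d_i>0$, then $d_i\le z_i$, and if $d_i<0$, then $z_i<w_i\le M$. The function $s\varphi(s)$ equals $s\ln(s/\alpha^2)$ or $s-\alpha^{p-2}s^{2/p}$, so it extends to a convex function on $[0,\infty)$ that vanishes at $0$. Applying Jensen's inequality to the $2N$ entries of $\Pos(d)$, and using $d\cdot\varphi(z)=0$, we find
\begin{equation}\label{eq:key}
a\,\varphi\Big(\frac{a}{2N}\Big)
\le\sum_{d_i>0}d_i\,\varphi(d_i)
\le\sum_{d_i>0}d_i\,\varphi(z_i)
=\sum_{d_i<0}|d_i|\,\varphi(z_i)
\le\rho\,a\,\varphi(M).
\end{equation}
It remains to divide by $a$ and invert $\varphi$.

If $p>2$, then $\varphi(M)<1$, so $(2N\alpha^p/a)^{1-2/p}\ge1-\rho$. This says that $a\le2N(1-\rho)^{-p/(p-2)}\alpha^p$. If $p=2$ and $\alpha^2\le R$, then $M=R$ and we get $a\le2N\alpha^2(R/\alpha^2)^\rho$. In both cases \eqref{eq:2a} gives the claim.

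If $p=2$ and $\alpha^2>R$, a crude bound suffices. By \eqref{eq:z}, $\varphi(z)=(\xi,-\xi)$ for some $\xi\in\range(A\T)$, so $x=2\alpha^2\sinh(\xi)$. Here $\xi\ne0$ because $y\neq0$. All products $x_i\xi_i$ are non-negative, and $|x_i|$ and $|\xi_i|$ are largest at the same index. Since $Ax=Ax^*$,
\[
\norm{x}_\infty\norm{\xi}_\infty\le x\cdot\xi=x^*\cdot\xi\le R\norm{\xi}_\infty .
\]
Hence $\norm{x-x^*}_1\le(N+1)R\le4NR^\rho\alpha^{2(1-\rho)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main} part (i)]
We use Theorem~\ref{t:explicit} and $\norm{\cdot}_2\le\norm{\cdot}_1$. For $p>2$, take $C_1=4N(1-\rho)^{-p/(p-2)}$ and $C_2=1$. For $p=2$, note that
\[
R\le\norm{A\T(AA\T)^{-1}y}_1\le\frac{\sqrt N}{\sigma_{\min}(A)}\norm{y}_2,
\]
and take $C_1=4N\big(\sqrt N/\sigma_{\min}(A)\big)^\rho$ and $C_2=1-\rho$.
\end{proof}

\section{No universal constants -- Proof of Theorem \ref{t:main} part (ii)}\label{s:sharp}

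\subsection{Preliminaries -- The model of computation}\label{s:model}

As in \cite[Sec.~5]{WAH}, an algorithm means a \emph{general algorithm with $\Delta_1$-information}. An input $(A,y)$ is presented by a sequence of rational pairs $(A^{(k)},y^{(k)})$, $k=1,2,\dots$, where the $k$th pair approximates $(A,y)$ entrywise to within $2^{-k}$. The algorithm reads finitely many entries of this sequence. What it reads next, when it stops and what it returns depend only on the values read so far. It must meet its accuracy requirement for every presentation of the input.

\subsection{Proof of Theorem \ref{t:main} part (ii)}

Steps 1 and 2 already rule out universal constants. Steps 3 and 4 establish the two assertions about algorithms, and so recover the connection with GHA.

\begin{proof}
Suppose that \eqref{eq:main} holds, with the same $p,C_1,C_2$, for all $(A,y)\in\Omega$ and $\alpha>0$.

\smallskip\noindent
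\emph{Step 1: The assumption makes $\cW_p$ continuous.}
The function $\norm{y}_2^{1-C_2}$ is locally bounded on $\Omega$, so $\psi_\alpha(\infty)\to\cW_p$ locally uniformly on $\Omega$ as $\alpha\to0$. Each $\psi_\alpha(\infty)$ is continuous by Lemma~\ref{l:flow}, and hence so is $\cW_p$.

\smallskip\noindent
\emph{Step 2: The minimizer jumps.}
Let $e_1,\dots,e_m$ be the standard basis of $\R^m$. For $\tau>0$, let
\[
A_\tau=[\,e_1\ \ \tau e_1\ \ e_2\ \cdots\ e_m\ \ 0\ \cdots\ 0\,]\in\R^{m\times N},
\]
which is possible because $N\ge m+1$. Then $(A_\tau,e_1)\in\Omega$. Basis pursuit sets $x_3=\dots=x_N=0$ and minimizes $|x_1|+|x_2|$ subject to $x_1+\tau x_2=1$. Therefore
\begin{equation}\label{eq:jump}
\cU(A_\tau,e_1)=
\begin{cases}
\{(1,0,0,\dots,0)\}, & \tau<1,\\
\{(0,1/\tau,0,\dots,0)\}, & \tau>1.
\end{cases}
\end{equation}
So $\cW_p$ is discontinuous at $(A_1,e_1)$, in contradiction with Step 1.

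\smallskip\noindent
\emph{Step 3: A continuous $\cW_p$ would yield the algorithms $\Gamma_\epsilon$.}
For $k=1,2,\dots$, read $(A^{(k)},y^{(k)})$, and let $Q_k$ be the closed cube with this centre and half-width $2^{-k}$. Stop as soon as $Q_k\subset\Omega$ and $\cW_p(Q_k)$ has diameter at most $\epsilon$, and return $\cW_p(A^{(k)},y^{(k)})$. Every $Q_k$ contains $(A,y)$, so the output satisfies \eqref{eq:alg}. The procedure stops because the diameters of the cubes tend to zero, $\Omega$ is open and $\cW_p$ is continuous.

\smallskip\noindent
\emph{Step 4: No algorithm satisfies \eqref{eq:alg} with $\epsilon\le1/2$.}
We use the adversary argument of \cite{BHV}. Run an algorithm on the constant presentation of $(A_1,e_1)$, and let $k$ be the largest index it reads. If $|\tau-1|\le2^{-k}$, then $(A_\tau,e_1)$ has a presentation with the same first $k$ terms, and on it the algorithm returns the same vector. This applies to values of $\tau$ on both sides of $1$. The two minimizers in \eqref{eq:jump} are more than $1$ apart, so one vector cannot be within $1/2$ of both.
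\end{proof}

\appendix
\section{Appendix -- Details for Remark \ref{r:rho}}\label{s:app}

A \emph{circuit} of $B$ is a non-zero kernel vector whose support is minimal under inclusion. Every non-zero kernel vector $g$ is a sum of circuits lying in $K(g)$ \cite{Rockafellar}, and both $\norm{\Pos(\cdot)}_1$ and $\norm{\Neg(\cdot)}_1$ are additive along such a sum. Moreover, if $g$ is a circuit, then $K(g)$ is the ray through $g$. Hence $\rho$ is the largest value of $\norm{\Neg(g)}_1/\norm{\Pos(g)}_1$ among circuits with $\one\cdot g>0$.

Now let $A=[\,1\ \ \tau\,]$ and $y=1$ with $0<\tau<1$, a family studied numerically in \cite{WAH}. The circuits of $B=[\,1\ \ \tau\ \ {-1}\ \ {-\tau}\,]$ have two non-zero entries, and those with positive sum give the ratios $0$ and $\tau$. Thus $\rho=\tau$.

Here $\cW_p(A,y)=(1,0)$, and \eqref{eq:z} says that $\varphi(z)=\lambda(1,\tau,-1,-\tau)$ for some $\lambda$, which is positive since $y>0$. So $z_3,z_4<\alpha^p$, and Theorem~\ref{t:explicit} gives $z_1\to1$ as $\alpha\to0$. The error is at least $x_2=z_2-z_4$. For $p=2$ we have $z_2=\alpha^2(z_1/\alpha^2)^\tau$, so
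\[
x_2/\alpha^{2(1-\tau)}\to1 .
\]
For $p>2$ we have $\lambda=\varphi(z_1)\to1$, so
\[
x_2/\alpha^p\to(1-\tau)^{-p/(p-2)}-(1+\tau)^{-p/(p-2)} .
\]
These limits agree with the bounds of Matt \& St\"oger \cite{MS}.

\end{document}
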